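# Worst-Case Guarantees for One-Shot Learned Sketches in Low Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest data-driven sketch for low rank approximation, due to Indyk, Wagner and Woodruff, splits the rows of one training matrix into random blocks and keeps the top left-singular vector of each block. Existing guarantees require modifying this rule or appending extra rows to the sketch. We show that the unmodified rule attains relative error on *every* test matrix, however unrelated to the training matrix. It suffices that the training matrix has a simple top singular value, that its top left-singular vector $u$ has no zero entry, and that the blocks are large enough. The leading term in the number of rows needed for a $(1+\epsilon)$-approximation of rank $k$ is $\Theta(\rho^2k/\epsilon)$, where $\rho=\max_i|u_i|/\min_i|u_i|$. For positive training matrices of bounded dynamic range, $O(k^2+k/\epsilon)$ rows suffice at every block size, and this is optimal.

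## 1 Introduction

In low rank approximation (LRA), we are given $A\in\mathbb R^{n\times d}$ and seek a rank-$k$ matrix that is almost as close to $A$ as the truncated SVD $A_k$. The SCW algorithm [11, 2, 3] takes a sketching matrix $S\in\mathbb R^{m\times n}$ and searches in the row-space of $SA$. If $S$ is a CountSketch, with one random sign at a random position in each column, then $m=O(k^2+k/\epsilon)$ gives error $(1+\epsilon)\|A-A_k\|_F^2$ (see [13]).

Data-driven LRA [5] keeps the random positions and learns the values from past inputs. The algorithm 1Shot1Vec of Indyk, Wagner and Woodruff [6] does so in closed form. The positions partition the rows of a single training matrix $T$ into $m$ blocks, and each row of $S$ holds the top left-singular vector of its block.

This rule looks ill-suited to ranks above one, since all blocks estimate the same direction. It also discards the random signs on which the analysis of CountSketch rests. We ask:

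> *What does the sketch of top singular vectors guarantee by itself, when the test matrix is arbitrary?*

**Our results.** The random partition alone makes this sketch a substitute for CountSketch, at a price that can be read off the training matrix.

- For large blocks, $O(\rho^2k/\epsilon)$ rows suffice for every test matrix, up to an additive term independent of $\epsilon$. The bound improves when the test matrix shares its top directions with $T$ (Theorem 2.1).
- If the inner products between rows of $T$ are positive and within a constant factor of each other, then $O(k^2+k/\epsilon)$ rows suffice for all $n$ (Theorem 2.2).
- Both $\rho^2k/\epsilon$ and $k^2$ rows can be necessary, even when $A=T$ (Theorem 2.3).

**Related work.** The closest result is Theorem 2.1 of [6]. It concerns a variant that samples a singular vector of each block at random. For $A=T$ and $m=\mathrm{poly}(k,1/\epsilon,\log n)$, it gives additive error $\epsilon\|A\|_F^2$, with no hypothesis on $T$. We need a hypothesis on $T$, and obtain relative error for all $A$ from the top vectors alone.

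Guarantees for learned values on arbitrary test matrices have been obtained by appending an oblivious sketch as a safeguard [5, 7]. Li, Lin, Liu, Vakilian and Woodruff [7] also use top singular vectors of blocks, with learned positions. They prove relative error for test matrices whose ridge leverage scores resemble those of the training matrix, and that guarantee comes from appended sampling rows. In these arguments the learned values play no part. To our knowledge, no relative error guarantee was known for 1Shot1Vec itself.

Townsend and Wang [12] show that isotropy and one-sided injectivity of a sketch do not imply relative error. We establish a stronger second-moment property.

## 2 The Algorithm and Its Guarantees

### 2.1 The One-Shot Algorithm

Let $T$ have rows $t_1,\dots,t_n$. Assign each index in $[n]$ independently and uniformly to one of the blocks $B_1,\dots,B_m$. Row $b$ of $S$ is supported on $B_b$, where it equals a top left-singular vector of the corresponding submatrix of $T$. Empty blocks give zero rows. The matrices $T$ and $A$ are fixed in advance, and all probabilities are over the partition.

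The output $\mathrm{SCW}(S,A)$ is the best approximation of $A$ of rank at most $k$ whose rows lie in the row-space of $SA$ [13, Lemma 44]. Let $\mathrm{excess}(S,A)$ be the least $\epsilon\ge0$ such that
$$\|A-\mathrm{SCW}(S,A)\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2 .$$

### 2.2 Guarantees

Let $\sigma_1\ge\sigma_2$ be the top singular values of $T\neq0$, and let $u,v$ be its top left- and right-singular vectors. For $L\ge1$, we call $T$

- *$L$-regular* if $\min_i|\langle t_i,v\rangle|\ge\frac1L\max_i\|t_i\|$ and $\sigma_2^2\le(1-\frac1L)\sigma_1^2$;
- *$L$-acute* if $\min_{i,j}\langle t_i,t_j\rangle\ge\frac1L\max_{i,j}\langle t_i,t_j\rangle$.

A matrix is regular for some $L$ exactly when $\sigma_1$ is simple and $u$ has no zero entry. An $L$-acute matrix is $L$-regular (Lemma A.3). A matrix with entries in $[\alpha,\beta]$, where $\alpha>0$, is $(\beta/\alpha)^2$-acute. Any nonzero matrix becomes $3$-acute after appending one constant column with entries $\sqrt2\max_i\|t_i\|$.

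Put
$$\rho=\frac{\max_i|u_i|}{\min_i|u_i|}\le L,\qquad M=I-\frac{TT^\top}{\sigma_1^2},$$
and let $U_k$ hold the top $k$ left-singular vectors of $A$.

**Theorem 2.1.** *There are absolute constants $C,c$ such that the following holds with $\Lambda=(2L)^c$. Let $T$ be $L$-regular, $m\ge\Lambda k^2$ and $n\ge\Lambda m\log m$. For every $A\in\mathbb R^{n\times d}$, with probability at least $0.99$,*
$$\mathrm{excess}(S,A)\le\frac{C\rho^2\|MU_k\|_F^2}{m}+\frac{\Lambda k}{n}.$$
*If $T$ is $L$-acute, then $n\ge\Lambda m$ suffices.*

Since $\|MU_k\|_F^2\le k$, the excess is $O(\rho^2k/m)$ for every test matrix. The factor $\|MU_k\|_F^2$ records the benefit of learning. For $A=T$ it equals $\sum_{j\le k}(1-\sigma_j^2/\sigma_1^2)^2$, so for $k=1$ the excess is at most $\Lambda/n$.

No oblivious sketch achieves this. Consider the $2$-regular matrix $A=[x,\ I_n]$ with $x$ uniform in $\{\pm1\}^n$. If the projection of $x$ on the row-space of $S$ has squared length $\theta$, a direct computation gives excess $\frac{n-\theta}{(n-1)(1+\theta)}$. An oblivious sketch has $\mathbb E\theta\le m$, so for $n\ge4m$ its excess is $\Omega(1/m)$ with probability at least $1/2$.

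For acute matrices, the condition on $n$ can be removed.

**Theorem 2.2.** *For every $L$ there is $C_L$ such that the following holds. Let $T$ be $L$-acute and $m\ge C_L(k^2+k/\epsilon)$. For every $A\in\mathbb R^{n\times d}$, with probability at least $0.99$, $\mathrm{excess}(S,A)\le\epsilon$.*

Both theorems extend to any sketch that contains the rows of $S$, such as 1Shot2Vec [6] with $m$ blocks. We have not optimized $\Lambda$. When $n<\Lambda m$, our $C_L$ is exponential in $\mathrm{poly}(L)$, and we do not know whether this is needed.

**Theorem 2.3.** *Fix $m\ge2$.*

*(a) Let $T_0$ be any regular matrix, and let $T$ consist of sufficiently many copies of $T_0$ stacked vertically, which leaves $L$ and $\rho$ unchanged. There is an $A$ with $\mathrm{excess}(S,A)\ge\rho^2k/(64m)$ with probability at least $0.99$.*

*(b) Let $L\ge50$ and $k\ge3$. For all large even $n$, there is a nonnegative $L$-acute $T$ with $\mathrm{excess}(S,T)=\Omega(L^2k/m)$ with probability at least $0.99$. Moreover, $\mathrm{excess}(S,T)\ge L^2-1$ with probability at least $1-e^{-(k-2)(k-3)/(2m)}$.*

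Thus, for every regular training matrix and $m\ge\Lambda k^2$, the worst-case excess in the limit of large blocks is $\Theta(\rho^2k/m)$. Part (b) gives $m=\Omega(k^2+L^2k/\epsilon)$ for $\epsilon\le1$. Letting $L\to\infty$ shows that some hypothesis on $T$ is necessary, and that nonnegativity is not enough.

### 2.3 Proof Overview

Let $N=n/m$. The weights in a block differ from the restriction of $u$ by a relative amount of about $N^{-1/2}$, but this perturbation cannot be neglected. For a balanced $x\in\{\pm1\}^n$, the weights $1-x_i\cdot\mathrm{mean}_{j\in B}(x_j)$ are just as close to constant. Yet they give $Sx=0$, so they fail on the rank-one test matrix $x$.

We therefore use the eigenvector equation exactly. It shows that multiplying a row of $S$ by $M$ gives a weighted and nearly centered indicator of its block (Lemma A.5). In other words, the feedback of a block on its own weights acts as the pseudoinverse $M^+$, which shrinks no direction orthogonal to $u$.

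Next we pair each row with a dual vector that carries the reciprocal weights. The contribution of each coordinate to itself then becomes deterministic, so heavy rows of $A$ need no separate treatment. After a bias correction, we obtain an unbiased, low-variance estimator of the identity whose rows lie in the row-space of $S$ (Lemma A.7). This estimator is used only in the analysis.

## A Proof of Theorem 2.1

### A.1 Preliminaries

Scale $T$ so that $\max_i\|t_i\|=1$. Negating the same row of $T$ and $A$ does not affect the claim, so assume $p_i:=\langle t_i,v\rangle\in[1/L,1]$ for all $i$. Then $\lambda:=\sigma_1^2=\sum_ip_i^2$ lies in $[n/L^2,n]$. The kernel of $M$ is spanned by $u$, and $\|M^+\|\le L$.

We write $f\lesssim g$ if $f\le(2L)^{c'}g$ for an absolute constant $c'$. The exponent in $\Lambda$ is chosen last. In this section $m\ge2$ and $N=n/m\ge1$.

Let $B$ be distributed as one block. Let $\delta_i$ indicate $i\in B$, and put
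$$\eta_i=\delta_i-\tfrac1m,\qquad \eta_J=\prod_{j\in J}\eta_j,\qquad \nu=\mathbb E\eta_i^2=\tfrac1m(1-\tfrac1m).$$
For a function $q$ on subsets of $[n]$, let $D_jq(B)=q(B\cup\{j\})-q(B\setminus\{j\})$ and $D_J=\prod_{j\in J}D_j$.

The first lemma reduces variance bounds to a single block.

**Lemma A.1.** *For every function $H$ on subsets, $\mathrm{Var}\big(\sum_bH(B_b)\big)\le2m\,\mathbb EH(B)^2$.*

*Proof.* Expand $H$ in the orthogonal basis $\{\eta_J\}$. For $b\ne b'$, the expectation $\mathbb E[\eta_J(B_b)\eta_{J'}(B_{b'})]$ vanishes unless $J=J'$. In that case it equals $(-m^{-2})^{|J|}=\nu^{|J|}(-\frac1{m-1})^{|J|}$. Hence $\mathrm{Cov}(H(B_b),H(B_{b'}))\le\mathrm{Var}(H(B))/(m-1)$. Now sum over all pairs $b,b'$. □

We also need to bound linear and quadratic forms in $\eta$ whose coefficients depend weakly on $B$. A *pinned copy* $B'$ of $B$ is obtained by prescribing the membership of at most two fixed indices. Define
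$$[q]_r=\max_{|J|\le r}\ \max_{B'}\ N^{|J|/2}\,\|D_Jq(B')\|_{L^2}.$$
The next proof uses the second-moment identity for the discrete Skorokhod integral (see [10]). Similar computations are used in algorithmic stability [1].

**Lemma A.2.** *For real coefficients $c_i,c_{ij}$ and functions $q_i,q_{ij}$,*
$$\Big\|\sum_ic_i\eta_iq_i\Big\|_{L^2}\le\frac{O(\|c\|)}{\sqrt m}\max_i[q_i]_1,\qquad
\Big\|\sum_{i\ne j}c_{ij}\eta_i\eta_jq_{ij}\Big\|_{L^2}\le\frac{O(\|c\|_F)}{m}\max_{i,j}[q_{ij}]_2 .$$

*Proof.* First let $f_J$ be functions indexed by sets of size $\ell\le2$, where $f_J$ does not depend on $(\delta_j)_{j\in J}$. Averaging $\eta_jf$ over $\delta_j$ gives $\nu D_jf$. Therefore
$$
\begin{aligned}
\mathbb E\Big(\sum_J\eta_Jf_J\Big)^2&=\sum_{J,J'}\nu^{|J\cup J'|}\,\mathbb E\big[D_{J'\setminus J}f_J\cdot D_{J\setminus J'}f_{J'}\big]\\
&\le\sum_{J,J'}m^{-|J\cup J'|}\|D_{J'\setminus J}f_J\|_{L^2}^2\\
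&\le\frac4{m^\ell}\sum_J\ \max_{|K|\le\ell,\ K\cap J=\emptyset}N^{|K|}\|D_Kf_J\|_{L^2}^2 .
\end{aligned}\tag{1}
$$
The last step holds because at most $\binom\ell hn^h$ sets $J'$ have $|J'\setminus J|=h$.

After separating $i<j$ from $i>j$, it suffices to bound $\sum_{|I|=r}c_I\eta_Iq_I$ for $r\in\{1,2\}$. Let $\alpha=\max_I[q_I]_r$ and
$$P_iq(B)=\tfrac1mq(B\setminus\{i\})+(1-\tfrac1m)q(B\cup\{i\}).$$
Checking both values of $\delta_i$ gives $\eta_iq=\eta_iP_iq+\nu D_iq$. So, with $P_J=\prod_{j\in J}P_j$, our sum equals $\sum_{\ell\le r}\sum_{|J|=\ell}\eta_Jf_J$, where
$$f_J=\nu^{r-\ell}\sum_{I\supseteq J}c_I\,P_JD_{I\setminus J}\,q_I .$$
The operator $P_J$ averages over pinned copies, and $D_jD_j=0$. By Cauchy–Schwarz, each $K$ in eq. (1) satisfies
$$N^{|K|}\|D_Kf_J\|_{L^2}^2\le\Big(\frac n{m^2N}\Big)^{r-\ell}\alpha^2\sum_{I\supseteq J}c_I^2=\frac{\alpha^2}{m^{r-\ell}}\sum_{I\supseteq J}c_I^2 .$$
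By eq. (1), the part of the sum with a given $\ell$ has second moment $O(m^{-r}\alpha^2\sum_Ic_I^2)$. □

### A.2 Stability of the Top Directions

Let $W_B=\sum_{i\in B}t_it_i^\top$, with top eigenvalue $s_B$. The *gap* of a symmetric matrix is the difference between its two largest eigenvalues. The gap estimate in the next lemma is a form of Hopf's inequality [4].

**Lemma A.3.** *Let $T$ be $L$-acute and $B\ne\emptyset$. Then $W_B$ has gap at least $s_B/L\ge|B|/L^2$. It has a unit top eigenvector $y$ that is a positive combination of the rows in $B$, and $\langle t_i,y\rangle\ge1/L$ for all $i\in[n]$. In particular, $T$ is $L$-regular.*

*Proof.* The Gram matrix $K$ of the rows in $B$ has entries in $[1/L,1]$, so $s_B\ge|B|/L$. Let $w>0$ be its unit Perron vector and $a=\sum_jw_j$. Then $s_B\le a^2$ and $s_B\max_jw_j\le a$. The vector $y=s_B^{-1/2}\sum_jw_jt_j$ satisfies $\langle t_i,y\rangle\ge a/(L\sqrt{s_B})\ge1/L$. For a unit $z\perp w$,
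$$s_B-z^\top Kz=\frac12\sum_{i,j}K_{ij}w_iw_j\Big(\frac{z_i}{w_i}-\frac{z_j}{w_j}\Big)^2\ge\frac aL\min_{\xi\in\mathbb R}\sum_i\frac{(z_i-\xi w_i)^2}{w_i}\ge\frac{s_B}L .$$
Taking $B=[n]$ gives regularity. □

We use the following standard perturbation bounds. If $W$ has gap $g>0$, its unit top eigenvector $y$ is locally smooth, and its derivatives in directions $E,E'$ satisfy
$$\|\partial_Ey\|\le\|E\|/g,\qquad\|\partial_E\partial_{E'}y\|\le5\|E\|\|E'\|/g^2 .\tag{2}$$
These follow by differentiating $Wy=sy$ and $\|y\|^2=1$ twice.

Set
$$E_B=\frac{W_B}N-\frac{T^\top T}n,\qquad\gamma_B=\|E_B\|_F+\frac1N,\qquad\omega_B=\frac1{|B|+1}+\frac1N,\qquad\Delta=\frac1{8L^4}.$$
Adding or removing one index changes $\gamma_B$ and $\omega_B$ by at most a factor of $2$. Since $NE_B=\sum_i\eta_it_it_i^\top$, expanding the fourth power gives $\mathbb E\|NE_B\|_F^4\le N+3N^2$. Since $|B|$ is binomial, $\mathbb E\prod_{h=1}^4(|B|+h)^{-1}\le N^{-4}$. Thus every pinned copy satisfies
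$$\|\gamma_{B'}\|_{L^4}=O(N^{-1/2}),\qquad\|\omega_{B'}\|_{L^4}=O(N^{-1}).\tag{3}$$

Call $B$ *good* if $\|E_B\|_F\le\Delta$. If $T$ is $L$-acute, call every $B$ good.

**Lemma A.4.** *There is a map $B\mapsto y_B$ such that, for all $B,i,j$:*

1. *$\|y_B\|\le1$, and $p_i(B):=\langle t_i,y_B\rangle\ge1/(2L)$.*
2. *$\|y_B-v\|\lesssim\gamma_B$, $\ \|D_iy_B\|\lesssim\omega_B$, and $\|D_iD_jy_B\|\lesssim\omega_B^2$.*
3. *If $B$ is good and nonempty, then $s_B$ is simple and $y_B$ is its eigenvector.*

*Under the hypotheses of Theorem 2.1, all blocks are good with probability at least $0.998$.*

*Proof.* The matrix $T^\top T/n$ has gap at least $L^{-3}$. So for symmetric $E$ with $\|E\|_F\le2\Delta$, the matrix $T^\top T/n+E$ has gap at least $L^{-3}/2$. Let $Y(E)$ be its smooth top eigenvector with $Y(0)=v$. By eq. (2),
$$\|Y(E)-v\|\le2L^3\|E\|_F\le1/(2L).$$

*Regular case.* Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
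$$\tilde Y(E)=v+\chi(\|E\|_F^2/\Delta^2)\,(Y(E)-v),\qquad y_B=\tilde Y(E_B).$$
Items 1 and 3 are immediate. The first two derivatives of $\tilde Y$ with respect to the Frobenius norm are $\lesssim1$ everywhere. One index changes $E_B$ by a fixed matrix of Frobenius norm at most $1/N$, which gives item 2.

*Acute case.* Take $y_B$ from Lemma A.3, with $y_\emptyset=v$. Items 1 and 3 hold. If $\|E_B\|_F\le\Delta$, then $y_B=Y(E_B)$, since both have positive inner product with $t_1$. Otherwise $\|y_B-v\|\le2\lesssim\gamma_B$. This proves the first bound in item 2.

For the differences, let $B^-=B\setminus\{i,j\}$ with $i\ne j$. The bounds are trivial if $|B^-|<8L^2$. Otherwise, the matrices $W_{B^-}+\theta t_it_i^\top+\theta't_jt_j^\top$ with $\theta,\theta'\in[0,1]$ have gap at least $|B^-|/(2L^2)$. By eq. (2), the smooth eigenvector starting at $y_{B^-}$ moves by at most $1/2$. At the four corners it therefore agrees with our choice, which has positive inner product with $y_{B^-}$ by Lemma A.3. Integrating eq. (2) gives item 2.

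Finally we use Bernstein's inequality in Hilbert space [9]. Independent centered vectors $\xi_i$ with $\|\xi_i\|\le1$ and $\sum_i\mathbb E\|\xi_i\|^2\le N$ satisfy $\Pr[\|\sum_i\xi_i\|>a]\le2e^{-a^2/(2N+2a/3)}$. So $\Pr[\|E_B\|_F>\Delta]\le2e^{-N\Delta^2/3}$, and a union bound applies when $N\ge\Lambda\log m$. □

### A.3 An Exact Formula for the Rows

Let $r_B=(\delta_ip_i(B))_{i\le n}$. For a good block, $r_B$ is a multiple of the corresponding row of $S$. For $x\in\mathbb R^n$ write $x'=M^+x$, and for every $B$ define
$$F_x(B)=\sum_i\eta_ip_i(B)x_i'+R_x(B)+\langle u,x\rangle\Big(\frac{\sqrt\lambda}m+Q(B)\Big),$$
where
$$R_x(B)=\Big(\frac1m-\frac{s_B}\lambda\Big)\langle T^\top x',y_B-v\rangle,\qquad Q(B)=\frac{s_B\langle y_B,v\rangle-\lambda/m}{\sqrt\lambda}.$$

**Lemma A.5.** *If $B$ is good, then $\langle r_B,x\rangle=F_x(B)$ for all $x$.*

*Proof.* We have $T^\top r_B=W_By_B=s_By_B$. Hence
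$$(Mr_B)_i=(\delta_i-s_B/\lambda)\,p_i(B),\qquad\langle r_B,u\rangle=s_B\langle y_B,v\rangle/\sqrt\lambda .$$
Substitute $x=Mx'+\langle u,x\rangle u$, and use $\langle T^\top x',v\rangle=\sqrt\lambda\langle x',u\rangle=0$. □

**Claim A.6.** *For all $i,j$,*
$$[p_i(\cdot)]_1\lesssim1,\qquad\Big[\frac1{p_i(\cdot)}-\frac1{p_i}\Big]_1+\Big[\frac{p_j(\cdot)}{p_i(\cdot)}-\frac{p_j}{p_i}\Big]_2\lesssim\frac1{\sqrt N},$$
$$[R_x]_1+\Big[\frac{R_x}{p_i(\cdot)}\Big]_1\lesssim\frac{\|x\|}{\sqrt n},\qquad[Q]_1+\Big[\frac Q{p_i(\cdot)}\Big]_1\lesssim\frac1{\sqrt m}.$$

*Proof.* The expressions in the first line are functions of $y_B$. Their first two derivatives are $\lesssim1$ on the convex set described by item 1 of Lemma A.4. By item 2 and Taylor's theorem, their first differences are $\lesssim\omega_B$ and their second differences are $\lesssim\omega_B^2$. The last two of them vanish at $v$, so they are $\lesssim\gamma_B$ in absolute value. Now apply eq. (3).

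For the second line, we have $|s_B-\lambda/m|\le N\gamma_B$ and $|D_js_B|\le1$ by Weyl's inequality, and $\|T^\top x'\|\lesssim\sqrt n\|x\|$. The product rule for differences gives
$$|R_x|\lesssim\frac{\|x\|}{\sqrt n}N\gamma_B\min\{\gamma_B,1\},\qquad|D_jR_x|\lesssim\frac{\|x\|}{\sqrt n}(\gamma_B+N\gamma_B\omega_B),$$
$$|Q|\lesssim\frac{N\gamma_B}{\sqrt n},\qquad|D_jQ|\lesssim\frac{1+N\omega_B+N\gamma_B\omega_B}{\sqrt n}.$$
The same four bounds hold for $R_x/p_i(\cdot)$ and $Q/p_i(\cdot)$, because $1/p_i(B)\lesssim1$ and $|D_j(1/p_i(B))|\lesssim\omega_B$. Apply eq. (3) and Hölder's inequality. □

### A.4 Estimating the Identity

Let $\mathcal V$ be the span of the eigenvectors of $TT^\top$ with eigenvalue at most $\lambda/2$. Every $x\in\mathcal V$ satisfies $x\perp u$ and $\|x'\|\le2\|x\|$. We write $\mathrm{sd}$ for standard deviation.

**Lemma A.7.** *There is $\Lambda_1\lesssim1$ such that, for $N\ge\Lambda_1$, there is a random matrix $X\in\mathbb R^{n\times n}$ with $\mathbb EX=I$ and the following properties. When all blocks are good, its rows lie in the row-space of $S$. For all $\psi\in\mathbb R^n$,*
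$$\mathrm{sd}(\psi^\top Xx)\le\Lambda_1\Big(\frac{\|M\psi\|}{\sqrt m}+\frac{\|\psi\|}{\sqrt n}\Big)\|x\|\quad\text{for all }x\in\mathbb R^n,\tag{4}$$
$$\mathrm{sd}(\psi^\top Xx)\le\Big(\frac{8\rho\|M\psi\|}{\sqrt m}+\frac{\Lambda_1\|\psi\|}{\sqrt n}\Big)\|x\|\quad\text{for all }x\in\mathcal V.\tag{5}$$

*Proof.* For $\phi\in\mathbb R^n$ write $\bar\phi=M\phi$. Define $X_0$ by the bilinear form
$$\phi^\top X_0x=\sum_bG_\phi(B_b)F_x(B_b),\qquad G_\phi(B)=\frac m{m-1}\sum_i\frac{\eta_i\bar\phi_i}{p_i(B)}+\frac{\langle u,\phi\rangle}{\sqrt\lambda}.$$
By Lemma A.5, $X_0$ has the required row-space property. We estimate its mean and variance in three cases.

*Case 1: $\phi\perp u$ and $x\perp u$.* Here $\frac{m-1}mG_\phi F_x=\sum_i\eta_i^2\bar\phi_ix_i'+H_0+H_1$, where
$$H_0=\sum_{i\ne j}\eta_i\eta_j\bar\phi_ix_j'\frac{p_j}{p_i},\qquad H_1=\sum_{i\ne j}\eta_i\eta_j\bar\phi_ix_j'\Big(\frac{p_j(B)}{p_i(B)}-\frac{p_j}{p_i}\Big)+\sum_i\eta_i\bar\phi_i\frac{R_x(B)}{p_i(B)}.$$
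For every partition, $\sum_b\eta_i(B_b)^2=\frac{m-1}m$. So the diagonal terms contribute exactly $\langle\bar\phi,x'\rangle=\langle\phi,x\rangle$ to $\phi^\top X_0x$.

By orthogonality, $\mathbb EH_0=0$ and $\|H_0\|_{L^2}\le\sqrt2\rho\|\bar\phi\|\|x'\|/m$. By Lemma A.2 and Claim A.6, $\|H_1\|_{L^2}\lesssim\|\phi\|\|x\|/(m\sqrt N)$. Using Lemma A.1, we get, for some $\Lambda_0\lesssim1$,
$$|\mathbb E\phi^\top X_0x-\langle\phi,x\rangle|\lesssim\frac{\|\phi\|\|x\|}{\sqrt N},\qquad\mathrm{sd}(\phi^\top X_0x)\le\frac{4\rho\|\bar\phi\|\|x'\|}{\sqrt m}+\frac{\Lambda_0\|\phi\|\|x\|}{\sqrt n}.$$

*Case 2: $\phi\perp u$ and $x=u$.* Here $x'=0$, and
$$\frac{m-1}mG_\phi F_u=\frac{\sqrt\lambda}m\sum_i\frac{\eta_i\bar\phi_i}{p_i}+\frac{\sqrt\lambda}m\sum_i\eta_i\bar\phi_i\Big(\frac1{p_i(B)}-\frac1{p_i}\Big)+\sum_i\eta_i\bar\phi_i\frac{Q(B)}{p_i(B)}.$$
The first term sums to zero over the blocks. The other two have $L^2$ norm $\lesssim\|\bar\phi\|/m$, by Lemma A.2 and Claim A.6. Hence
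$$|\mathbb E\phi^\top X_0u|\lesssim\|\phi\|,\qquad\mathrm{sd}(\phi^\top X_0u)\lesssim\|\bar\phi\|/\sqrt m .$$

*Case 3: $\phi=u$ and $x$ is arbitrary.* Here $G_u=\lambda^{-1/2}$. The same two results give $\|F_x-\langle u,x\rangle\sqrt\lambda/m\|_{L^2}\lesssim\|x\|/\sqrt m$. Hence
$$|\mathbb Eu^\top X_0x-\langle u,x\rangle|\lesssim\|x\|/\sqrt N,\qquad\mathrm{sd}(u^\top X_0x)\lesssim\|x\|/\sqrt n .$$

By bilinearity, $X_0$ satisfies eqs. (4) and (5). It remains to remove its bias. The three cases show that
$$\Gamma:=\mathbb EX_0=I+zu^\top+E,\qquad\text{where }z\perp u,\quad\|z\|\lesssim1,\quad\|E\|\lesssim N^{-1/2}.$$
The inverse of $I+zu^\top$ is $I-zu^\top$. So for $N\ge\Lambda_1$, with $\Lambda_1\lesssim1$ large enough, $\Gamma^{-1}=I-zu^\top+E'$ with $\|E'\|\lesssim N^{-1/2}$.

Set $X=\Gamma^{-1}X_0$. Then $\mathbb EX=I$, and $\psi^\top X=\phi^\top X_0$ for $\phi=\psi-\langle z,\psi\rangle u+E'^\top\psi$. We have $\|\phi\|\lesssim\|\psi\|$. Since $Mu=0$, we also have $\|M\phi\|\le\|M\psi\|+\|E'\|\|\psi\|$. As $mN=n$ and $\rho\le L$, eqs. (4) and (5) hold for $X$ after enlarging $\Lambda_1$. □

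### A.5 Putting Everything Together

The last step adapts the usual analysis of SCW [11, 2] (see also Theorem 2.2 of [6]), with $X$ in place of $S^\top S$.

Extend $U_k$ to a matrix $U=[U_k,\ U']$ whose columns are an orthonormal basis of $\mathrm{span}(U_k)+\mathcal V^\perp$. Since $\mathrm{tr}(TT^\top)\le n\le L^2\lambda$, it has at most $k+2L^2\lesssim k$ columns. Put
$$A^\perp=(I-UU^\top)A,\qquad\Phi=U^\top XU-I,\qquad\mathrm{OPT}=\|A-A_k\|_F^2,\qquad\epsilon_0=\frac{\rho^2\|MU_k\|_F^2}m+\frac{\Lambda_1^2k}n,$$
and let $\Phi_k$ consist of the first $k$ rows of $\Phi$. The columns of $A^\perp$ lie in $\mathcal V$, and $\|A^\perp\|_F^2\le\mathrm{OPT}$. Both $\Phi$ and $U^\top XA^\perp$ have mean zero. Summing the squares of eqs. (4) and (5) over entries gives
$$
\begin{aligned}
\mathbb E\|\Phi\|_F^2&\lesssim k^2/m,&\qquad\mathbb E\|U^\top XA^\perp\|_F^2&\lesssim(k/m)\,\mathrm{OPT},\\
\mathbb E\|\Phi_k\|_F^2&\lesssim k\epsilon_0,&\mathbb E\|U_k^\top XA^\perp\|_F^2&\le128\,\epsilon_0\,\mathrm{OPT}.
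\end{aligned}\tag{6}
$$
By Markov's inequality and Lemma A.4, with probability at least $0.99$ all blocks are good and each of these four quantities is at most $500$ times its mean. Assume this event holds. Since $m\ge\Lambda k^2$, we have $\|\Phi\|\le1/2$.

Consider
$$\tilde A=U_k\,[I_k,\ 0]\,(I+\Phi)^{-1}U^\top XA .$$
It has rank at most $k$, and its rows lie in the row-space of $SA$. So SCW does at least as well as $\tilde A$. From $U^\top XA=(I+\Phi)U^\top A+U^\top XA^\perp$ and $(I+\Phi)^{-1}=I-\Phi(I+\Phi)^{-1}$, we obtain
$$\tilde A=A_k+U_k\big(U_k^\top XA^\perp-\Phi_k(I+\Phi)^{-1}U^\top XA^\perp\big).$$
The columns of $A-A_k$ are orthogonal to $U_k$. Therefore
$$\|A-\tilde A\|_F^2-\mathrm{OPT}\le2\|U_k^\top XA^\perp\|_F^2+8\|\Phi_k\|_F^2\,\|U^\top XA^\perp\|_F^2 .\tag{7}$$
The first term is $O(\epsilon_0)\,\mathrm{OPT}$, with an absolute constant. The second is $\lesssim(k^2/m)\,\epsilon_0\,\mathrm{OPT}$, and so is at most $\epsilon_0\,\mathrm{OPT}$ when the exponent in $\Lambda$ is large enough. This proves the theorem. □

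## B Proof of Theorem 2.2

If $N\ge\Lambda$, the claim follows from Theorem 2.1. So let $N<\Lambda$, where now $N<1$ is allowed. Lemmas A.1 and A.3 do not depend on $N$.

It suffices to construct an $X$ with rows in the row-space of $S$ such that
$$\mathbb EX=I,\qquad\mathrm{Var}(\phi^\top Xx)\le O_L(1/m)\,\|\phi\|^2\|x\|^2\quad\text{for all }\phi,x.\tag{8}$$
Indeed, eq. (6) then holds with $\epsilon_0=k/m$ and constants depending on $L$. Eq. (7) then gives excess $O_L(k/m)$ for $m\ge C_Lk^2$.

Take $y_B$ from Lemma A.3, so that $p_i(B)\in[1/L,1]$. Let $(X_1)_{ij}=p_j(B)/p_i(B)$ if $i$ and $j$ lie in the same block $B$, and $(X_1)_{ij}=0$ otherwise. Each row of $X_1$ is a multiple of a row of $S$. Its bias $\Psi=\mathbb EX_1-I$ has entries in $[0,L/m]$.

We cancel this bias using blocks of size one. An index is alone in its block with probability $\theta=(1-1/m)^{n-1}\ge e^{-2N}$. Let $\Theta$ be diagonal, with $\Theta_{jj}=1/\theta$ if $j$ is alone and $\Theta_{jj}=0$ otherwise. The rows of $\Theta$ lie in the row-space of $S$, and $\mathbb E\Theta=I$. So $X=X_1-\Psi\Theta$ has the required rows and mean.

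For unit vectors $\phi,x$ we have $\phi^\top Xx=\langle\phi,x\rangle+\sum_b\big(H(B_b)-H'(B_b)\big)$, where
$$H(B)=\sum_{i\ne j\in B}\phi_ix_j\frac{p_j(B)}{p_i(B)},\qquad H'(\{j\})=\frac{(\Psi^\top\phi)_j\,x_j}\theta,$$
and $H'$ vanishes on sets that are not singletons.

By Cauchy–Schwarz, $H(B)^2\le L^2|B|^2\sum_{i\ne j\in B}\phi_i^2x_j^2$. Since $\mathbb E[|B|^2\mid i,j\in B]\le(N+3)^2$, this gives $\mathbb EH^2\le L^2(N+3)^2/m^2$.

Also $|(\Psi^\top\phi)_j|\le L\sqrt n/m$ and $\Pr[B=\{j\}]=\theta/m$, so $\mathbb EH'^2\le L^2Ne^{2N}/m^2$. Lemma A.1 now yields eq. (8). □

## C Proof of Theorem 2.3

Both parts place the top directions on rows that receive small weights, and the tail on rows that receive large ones. Let $w_i$ be the entry of $S$ in column $i$ and in the row of the block containing $i$. For $J\subseteq[n]$, let $I_J$ consist of the columns of $I_n$ indexed by $J$. For disjoint $J_1,J_2$ and $\mu>0$, put
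$$A'=\big[\sqrt\mu\,I_{J_1},\ |J_2|^{-1/2}I_{J_2}\big].$$

**Claim C.1.** *Let $Z\in\mathbb R^{n\times n}$ have rows in the row-space of $S$, and let $\beta\le\mu m$. Suppose that for each $j\in J_1$, the block $B$ containing $j$ satisfies $\sum_{i\in B\cap J_2}w_i^2\ge\beta|J_2|w_j^2/m$. Then*
$$\|A'-ZA'\|_F^2\ge1-\frac m{|J_2|}+\frac{\beta|J_1|}{4m}.$$
*Regardless of the weights, if two elements of $J_1$ share a block, then $\|A'-ZA'\|_F^2\ge\mu$.*

*Proof.* The $J_2\times J_2$ submatrix of $Z$ has rank at most $m$, so the rows in $J_2$ contribute at least $1-m/|J_2|$. Let $j\in J_1$. If $Z_{jj}\le1/2$, then row $j$ contributes at least $\mu/4\ge\beta/(4m)$. Otherwise, $Z_{ji}=Z_{jj}w_i/w_j$ for all $i$ in the block of $j$, and the columns indexed by $J_2$ contribute at least $\beta/(4m)$ in row $j$.

For the last statement, a collision forces $\mathrm{rank}(ZI_{J_1})<|J_1|$, and hence $\|I_{J_1}-ZI_{J_1}\|_F^2\ge1$. □

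The output of SCW has the form $ZA$ for such a $Z$, so the claim applies to it.

**Part (a).** Let $T$ consist of $r$ copies of $T_0$. Let $J_1$ index $k$ copies of a row minimizing $|u_i|$. Let $J_2$ index $r-k$ copies of a row maximizing $|u_i|$, chosen disjoint from $J_1$. Take $A=A'$ with $\mu=\rho^2$, so that $\|A-A_k\|_F^2\le1$.

As $r\to\infty$, the law of large numbers gives $E_{B_b}\to0$ in probability for each block. By Lemma A.4, with probability tending to one, $|w_i/w_j|\ge\rho/2$ whenever $i\in J_2$ and $j\in J_1$ share a block. With probability tending to one, each block also contains at least $|J_2|/(2m)$ elements of $J_2$. Claim C.1 with $\beta=\rho^2/8$ gives excess at least $\rho^2k/(32m)-m/(r-k)$, which suffices for large $r$.

**Part (b).** Take $|J_1|=k-2$, $|J_2|=n/2$, $\mu=L^2$, and
$$T=\big[\mathbf 1,\ \sqrt{L-2}\,\mathbf 1_{J_2},\ A'/L\big].$$
The matrix $A'A'^\top/L^2$ is diagonal with entries at most $1$. So the entries of $TT^\top$ lie in $[1,L]$, and those in rows outside $J_2$ are at most $2$. Keeping the first $k$ columns of $T$ shows that $\|T-T_k\|_F^2\le L^{-2}$. Hence $1+\mathrm{excess}(S,T)\ge\|A'-ZA'\|_F^2$, where $ZT$ is the output of SCW.

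For large $n$, with probability at least $0.99$, every block $B$ has at most $2N$ elements, of which at least $N/4$ lie in $J_2$. The top eigenvalue $s$ of its Gram matrix is then at least $(L-2)N/4\ge LN/8$. For $j\in B\setminus J_2$, the eigenvector equation gives
$$s|w_j|\le2\sum_{i\in B}|w_i|\le2\sqrt{2N},\qquad\text{so}\qquad w_j^2\le\frac{512}{L^2N}.$$
Consequently $\sum_{i\in B\cap J_2}w_i^2\ge1-1024/L^2\ge1/2$. Claim C.1 applies with $\beta=L^2/512$, and for large $n$ it yields
$$\mathrm{excess}(S,T)\ge\frac{(k-2)L^2}{2048\,m}-\frac{2m}n=\Omega\Big(\frac{L^2k}m\Big).$$

The remaining statement is the birthday argument known for CountSketch [8]. Two elements of $J_1$ share a block with probability at least $1-e^{-(k-2)(k-3)/(2m)}$. In that event, Claim C.1 gives excess at least $L^2-1$. □
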